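# The Replica Formula for Quantized Measurements of a Phase-Scrambled Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an i.i.d. signal from finite-alphabet measurements of one discrete Fourier transform whose inputs and outputs are multiplied by known, independent, uniform phases. We prove that the mutual information per entry converges to the replica formula. The result covers every prior with a finite second moment, every almost everywhere continuous output channel, and every transform length. It does not require the state evolution to have a unique fixed point. For noisy quantizers, priors other than a point mass or the circular Gaussian, and all but countably many sampling rates, the minimum mean-square error converges to the value at the fixed point selected by the formula. The input phases can be omitted when the prior is circularly symmetric.

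## I. Introduction

Compressed sensing recovers a signal of length $N$ from fewer than $N$ measurements, which in hardware are always quantized. A partial discrete Fourier transform (DFT) is an attractive sensing matrix because it can be applied in $O(N\log N)$ operations. Liu, Wen, Jin, and You [1] extended the turbo algorithm of Ma *et al.* [2] to quantized DFT measurements and named the result GTurbo-SR. They derived its state evolution (SE) by treating the message about each Fourier coefficient as Gaussian. Its fixed points agree with the replica prediction for Haar matrices [3], [4]. This agreement leaves two questions. Does the prediction describe Bayes-optimal inference with a Fourier matrix? If the SE has several fixed points, which one is correct?

For Gaussian matrices, the replica formula is a theorem [5], [6]. Proofs also exist when the prior is Gaussian or the matrix has a Gaussian factor [7], and for linear measurements with an orthogonally invariant matrix of narrow spectrum [8]. For nonlinear measurements, the general formula is stated as a conjecture in [9] even for orthogonally invariant matrices. For Fourier and Hadamard matrices, universality is known for classes of iterative algorithms and convex estimators [10]–[13]. Those results do not determine the posterior distribution, and the universality of information-theoretic limits is posed as an open question in [14].

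We answer both questions for a Fourier matrix with random phases. The limiting mutual information is

$$I=\inf_{\eta\ge0}\ \sup_{0\le v\le1}\ \big[\iota(\eta)+\psi(v)-\log(1+\eta v)\big],\tag{1}$$

where $\iota$ and $\psi$ are scalar mutual informations associated with the two modules of GTurbo-SR. Proposition 3 establishes (1) for finite output alphabets. Proposition 4 gives the minimum mean-square error (MMSE) for noisy quantizers when the minimizer is unique.

The main step shows that the *exact* posterior of a Fourier coefficient, given the other measurements, is asymptotically Gaussian. A statement of this kind drives the proof in [5], where it comes from the randomness of a fresh matrix row. Here the row is fixed up to its phase. We use instead the decomposition of Gaussian polynomials into independent Gaussian variables [15], [16], in the ultraproduct form that also appears in [17]. Weak side information is used in the spirit of [18], and the final interpolation is related to the selection principle of [19].

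Our proof needs the output phases. We also do not analyze the iterates of GTurbo-SR: we compare its SE with the Bayes-optimal error.

*Notations.* Information is measured in nats. The circular Gaussian law is $\mathcal{CN}(p,v)$, and $w\sim\mathcal{CN}(0,1)$ is independent noise. The norm $|\cdot|$ is Euclidean or Hilbert–Schmidt, and $\|\cdot\|_{\rm op}$ is the operator norm. For $z\sim\mu$ and $r=\sqrt\eta z+w$, the posterior mean is $\hat z(\mu,r)$ and its mean-square error is $m(\mu,\eta)\le1/\eta$. For $\eta>0$, both are continuous under weak convergence of $\mu$. We use the standard formulas for derivatives of information and MMSE in Gaussian noise [20].

## II. Problem Formulation

Let $A$ be an abelian group of order $N$. Its characters are denoted by $b$, and the trivial character by $0$. The Fourier matrix is $F=[b(j)/\sqrt N]$. Cyclic groups give the DFT, and $\mathbb Z_2^n$ gives the Walsh–Hadamard transform. We allow any sequence of groups with $N\to\infty$.

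The entries of the signal $x^\circ$ are i.i.d. with law $P_X$ and unit second moment. The measurements are conditionally independent, with

$$x_j=e^{i\theta_j}x^\circ_j,\qquad z=Fx,\qquad y_b\sim P_{\rm out}(\cdot\,|\,e^{i\theta'_b}z_b).\tag{2}$$

The phases are independent, uniform, and known. The output alphabet is finite, and each $P_{\rm out}(y|\cdot)$ is continuous almost everywhere. Row selection is part of the channel: with probability $1-\alpha$, the output is an erasure symbol. The *noisy quantizer* of [1] adds $\mathcal{CN}(0,\sigma^2)$ noise, with $\sigma>0$, and quantizes each real component into at least two intervals.

The quantities of interest are

$$I_N=\tfrac1N I(x;y\,|\,\theta,\theta'),\qquad {\rm MMSE}_N=\tfrac1N\mathsf E\big|x-\mathsf E[x|y,\theta,\theta']\big|^2 .$$

Put $\mathsf{mmse}(\eta)=m(P_X,\eta)$ and $\iota(\eta)=\int_0^\eta\mathsf{mmse}$. For independent $p\sim\mathcal{CN}(0,1-v)$ and $e\sim\mathcal{CN}(0,v)$, and $y\sim P_{\rm out}(\cdot|p+e)$, put $\psi(v)=I(e;y|p)$. The average posterior variance of $e$ is $v-v^2\psi'(v)$, so the SE of [1] reads

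$$\eta^{t+1}=\frac{\psi'(v^t)}{1-v^t\psi'(v^t)},\qquad v^{t+1}=\Big(\frac1{\mathsf{mmse}(\eta^{t+1})}-\eta^{t+1}\Big)^{-1}.\tag{3}$$

It suffices to prove (1) for channels that begin by adding Gaussian noise of variance $\sigma^2>0$. Indeed, by the central limit theorem and almost everywhere continuity, inserting such noise changes each suitably coupled output with a probability that vanishes as $N\to\infty$ and then $\sigma\to0$. Fano's inequality shows that $I_N$ changes by a vanishing amount, as does $\psi(v)$ uniformly in $v$. From now on, therefore, $P_{\rm out}$ is continuous and $\psi(v)\le v/\sigma^2$.

## III. Gaussian Messages for Smooth Measurements

We first treat a smooth model. In the limit, each smoothed statistic of its measurements is a function of independent Gaussian coordinates. We show that the derivatives of this function can be computed with arbitrarily weak side information. Rotation symmetry then forces the relevant coordinates themselves to be computable.

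### A. The smooth model

Let $\xi$ be a standard real Gaussian vector made of blocks $a_j,n_j$ $(j\in A)$ and $\beta_b,n_b$ $(b\ne0)$ of fixed dimensions. Some pairs of coordinates are regarded as complex numbers, and *rotation* by $\theta$ multiplies these by $e^{i\theta}$. Set

$$x_j=X(a_j),\quad z=Fx,\quad Y_j=\Lambda a_j+n_j,\quad Y_b=\Phi(z_b,\beta_b)+n_b\ \ (b\neq0).\tag{4}$$

Here $X\not\equiv0$ is smooth with compact support, $\Lambda$ is linear, and $\Phi$ has bounded derivatives of every positive order. All three commute with rotations. The map $\xi\mapsto(x,z,Y)$ is Lipschitz uniformly in $N$.

*Translation* by $t\in A$ replaces $(a_j,n_j)$ by $(a_{j+t},n_{j+t})$ and rotates $(\beta_b,n_b)$ by the factor $\overline{b(t)}$. Rotations and translations act orthogonally on $\xi$ and on $Y$. Rotations multiply $z_0$ by $e^{i\theta}$, and translations fix it.

Fix $\varepsilon>0$. Let $\nu_N=\nu_N(Y+\varepsilon n^-)$ be the conditional law of $z_0$ given $Y+\varepsilon n^-$, where $n^-$ is fresh standard noise. The side information is

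$$W_\delta=\delta\,(\xi,x)+B_\delta,$$

where $B$ is an independent Brownian motion.

Limits in this section are taken along a nonprincipal ultrafilter, on the Loeb ultraproduct of the probability spaces. Every tight sequence then has a limit random variable, and joint laws converge. Write $\nu=\lim\nu_N$. A variable is *recoverable* if, for every $\delta>0$, it is a limit of functions of $(Y,W_\delta)$. Recoverability is preserved by Borel functions and by limits in probability.

### B. Gaussian coordinates

Let $\mathcal W_d$ consist of the limits of $L^2$-bounded sequences in the $d$th Wiener chaos of $\xi$. By hypercontractivity, inner products pass to the limit. Each element of $\bigoplus_d\mathcal W_d$ is represented by a sequence whose chaos tail vanishes in $L^2$ as $N\to\infty$ and then $d\to\infty$. Every sequence bounded in the Gaussian Sobolev space $W^{1,2}$ has this property.

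Let $\mathcal G_d\subset\mathcal W_d$ consist of the elements for which every matrix flattening of the coefficient tensor has operator norm tending to zero. Set $\mathcal G_1=\mathcal W_1$ and $\mathcal G=\bigoplus_{d\ge1}\mathcal G_d$. All nontrivial contractions of these tensors vanish in the limit. By [21], [22] and the product formula, $\mathcal G$ is therefore jointly Gaussian. Moreover, for elements of finite degree, inner products of gradients converge to constants and Hessians tend to zero in operator norm, both in $L^2$.

We claim that

$$\mathcal W_d\subset\overline{\rm span}\,\Big\{h_1\cdots h_k:\ h_i\in\mathcal G_{d_i},\ \textstyle\sum d_i\le d\Big\}.\tag{5}$$

Consider the degree-$d$ components of products from $\mathcal W_r\times\mathcal W_{d-r}$, with $0<r<d$. By induction, they lie in the right side of (5). An element of $\mathcal W_d$ orthogonal to all of them lies in $\mathcal G_d$, as one sees by choosing the two factors to be top singular vectors of a flattening. This proves (5).

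Every limit of single coordinates of $\xi$ belongs to $\mathcal G$. So do the real components of every limit of $z_b$, because the flattenings of its coefficient tensors have norm $O(N^{-1/2})$.

### C. Rigid fields

Call a sequence of vector fields $s(\xi)$ *rigid* if

$$\sup|s|=O(1),\qquad \mathsf E|\nabla s|^2=O(1),\qquad \mathsf E\|\nabla s\|_{\rm op}^2\to0.$$

Sums and tensor products of rigid fields are rigid. We need two further properties.

First,

$$\max_i|s_i-\mathsf Es_i|\to0\quad\text{in probability}.\tag{6}$$

Fix $\kappa>0$ and let $q_i=(|s_i-\mathsf Es_i|-\kappa)_+$. By the Gaussian Poincaré inequality, ${\rm Var}\,s_i\to0$ uniformly in $i$. Thus $q_i=0$ with probability at least $1/2$, and

$$\mathsf Eq_i^2\le2\,{\rm Var}\,q_i\le2\,\mathsf E\big[\|\nabla s\|_{\rm op}^2\mathbf 1_{q_i>0}\big].$$

At most $O(\kappa^{-2})$ of the $q_i$ are nonzero. Summing over $i$ gives (6).

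Second, if $r(Y)$ is uniformly bounded in norm, then

$$\lim\langle r(Y),s(\xi)\rangle\ \text{ is recoverable}.\tag{7}$$

For all small $\rho>0$, we can generate $\xi_\rho=\rho\xi+\sqrt{1-\rho^2}\,\xi'$ from $W_\delta$ and independent noise, where $\xi'$ is an independent copy of $\xi$. The Poincaré inequality in $\xi'$ gives $\langle r,s(\xi_\rho)\rangle-\langle r,P_\rho s(\xi)\rangle\to0$ in $L^2$. Here $P_\rho$ multiplies the $d$th chaos by $\rho^d$.

The sequences $(\rho^d)_{d\ge0}$ with small $\rho$ span a dense subspace of $c_0$, since a power series that vanishes on an interval is zero. Hence $\lim\langle r,P_\rho s\rangle$ is recoverable for every $\rho<1$. Finally, $\mathsf E|s-P_\rho s|^2\le(1-\rho)\mathsf E|\nabla s|^2$, which proves (7).

Let $\mathsf L$ multiply the $d$th chaos by $d$. For $h\in\mathcal G$, let $g_h$ be the field $\nabla\mathsf L^{-1}h_N$, projected onto the ball of radius $2\|h\|_2$. By Section III-B and truncation of the chaos expansion, the projection changes the field by $o(1)$ in $L^2$, the field $g_h$ is rigid, and

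$$\langle g_h,g_{h'}\rangle\to\mathsf E[h\,\mathsf L^{-1}h'],\qquad \mathsf E[h_NG_N]=\mathsf E\langle g_h,\nabla G_N\rangle+o(1).\tag{8}$$

The second relation is Gaussian integration by parts. It holds uniformly over bounded subsets of $W^{1,2}$.

Apply it to $G_N$ times a smooth test function of finitely many elements of $\mathcal G$ of finite degree. For uniformly bounded $G_N$, this identifies $\lim\langle g_h,\nabla G_N\rangle$ with the weak derivative $\partial_hG$ of $G=\lim G_N$, whenever that limit is $\sigma(\mathcal G)$-measurable.

### D. Derivatives of a statistic

Let $\varphi$ be a bounded continuous real function of a probability measure on $\mathbb C$. Define

$$f(y)=\mathsf E\,\varphi\big(\nu_N(y+\varepsilon n^-)\big),\qquad \Psi=\Psi_\varphi=\lim f(Y).$$

The Hermite expansion in $n^-$ gives

$$|\nabla^kf|\le\|\varphi\|_\infty\sqrt{k!}\,\varepsilon^{-k}.\tag{9}$$

Decompose

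$$\mathcal G=\mathcal X\oplus\mathcal D\oplus\bigoplus_{b\ne0}\mathcal L_b .$$

The space $\mathcal X$ is spanned by limits of single coordinates of the $(a_j,n_j)$. The index $b$ runs over the ultraproduct of the character groups, and $\mathcal L_b$ is spanned by the coordinates of $(z_b,\beta_b,n_b)$. The orthogonal complement is $\mathcal D$, and it contains the components of $z_0$. Each summand is invariant under rotations and translations.

Since $f(Y)$ is translation invariant, its gradient in any one block $(a_j,n_j)$ has mean square $O(1/N)$. Thus $\Psi$ does not depend on $\mathcal X$. Split $\mathcal D$ into rotation-invariant lines and planes. Then $\Psi$ depends on countably many independent *blocks*, each of which is such a line or plane, or some $\mathcal L_b$.

On $\mathcal L_b$, we use the coordinates $(z_b,\beta_b,Y_b)$. Denote all the resulting coordinates by $\omega$. Let $\ell=(\ell_k)$ list the orthonormal Gaussian coordinates that come from $\mathcal D$ and from the $z_b$. Write $\nabla^\circ$ for the gradient in $\ell$ with all $\beta_b,Y_b$ held fixed.

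We now compute the change $DY\,g_h$ of the measurements along $g_h$. Suppose first that $h\in\mathcal D$. Since $h$ is orthogonal to every limit of single coordinates, (6) and (8) give $\|g_h\|_\infty\to0$. The induced change of $x$ is $\dot x_j=DX(a_j)(g_h)_{a_j}$, and

$$\|\nabla\dot x\|_{\rm op}\le C(\|g_h\|_\infty+\|\nabla g_h\|_{\rm op}),\qquad |\nabla\dot x|\le C(|g_h|+|\nabla g_h|).$$

Hence $\dot x$ and $\dot z=F\dot x$ are rigid. Because $\mathsf E\dot z_b=\mathsf E[h_Nz_b]+o(1)$, (6) gives $\max_{b\ne0}|\dot z_b|\to0$. The same chain-rule estimate, applied to $\Phi$, shows that $DY\,g_h$ is rigid.

If $h$ is a component of $z_b$, this argument shows that $DY\,g_h$ is rigid after its block $b$ is set to zero. That block converges to $\partial_hY_b$. If $h$ is a coordinate of $(\beta_b,n_b)$, then $DY\,g_h$ is supported on block $b$ and equals $\partial_hY_b$ there.

Let $\mathcal C$ be the class of variables $G=\lim\langle\nabla^kf(Y),s\rangle$, with $k\ge0$ and $s$ rigid. They are $\sigma(\mathcal G)$-measurable by (5) and recoverable by (7). Since $\|\nabla s\|_{\rm op}\to0$,

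$$\partial_hG=\lim\langle\nabla^{k+1}f(Y),\,s\otimes DY g_h\rangle .$$

In the coordinates $\omega$, the preceding computation says that $\partial_{\beta_b}G=0$, and that the partial derivatives in $\ell$ and $Y_b$ again belong to $\mathcal C$.

Let $\mathcal O$ be the $\sigma$-algebra generated by $\Psi$ and all its partial derivatives in $\omega$. Every $\mathcal O$-measurable variable is recoverable. Let $T$ be a constant shift of finitely many coordinates of $\omega$. By (9), Taylor series along $T$ converge. Consequently,

$$\Psi\circ T\ \text{ and its partial derivatives are }\mathcal O\text{-measurable}.\tag{10}$$

In the original Gaussian coordinates, $T$ has unit Jacobian and bounded displacement. Composition with $T$ is therefore bounded from $L^2$ to $L^1$.

### E. A bound on conditional covariances

Fix $\delta>0$, and let $H_N(\xi)$ be uniformly bounded and bounded in $W^{1,2}$. The filtering identity

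$$\frac{d}{d\delta}\,\mathsf E\big(\mathsf E[H_N|Y,W_\delta]\big)^2=\mathsf E\big|{\rm Cov}(H_N,(\xi,x)\,|\,Y,W_\delta)\big|^2$$

provides $\delta_N\in[\delta,2\delta]$ at which the right side is $O(1/\delta)$. Put

$$u_N=H_N-\mathsf E[H_N|Y,W_{\delta_N}],\qquad u=\lim u_N .$$

The variable $u$ is bounded and orthogonal to all integrable recoverable variables.

By Bayes' formula, the gradients of the conditional mean in $W$ and $Y$ are, respectively,

$${\rm Cov}(H_N,(\xi,x)|\cdot),\qquad \mathsf E[\nabla_nH_N|\cdot]-(1+\delta_N){\rm Cov}(H_N,n|\cdot).$$

Thus $\mathsf E|\nabla_\xi u_N|^2=O(1)$. We claim that

$$c_k=\mathsf E[u\ell_k|\mathcal O]\quad\text{satisfies}\quad \mathsf E\sum_kc_k^2<\infty.\tag{11}$$

Let $\chi_1,\dots,\chi_M$ be smooth compactly supported functions of finitely many generators of $\mathcal O$. By duality, it suffices to show

$$\Big|\sum_k\mathsf E[u\chi_k\ell_k]\Big|\le C\Big(\mathsf E\sum_k\chi_k^2\Big)^{1/2}.$$

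For the coordinates that come from the $z_b$, this follows from the covariance bound, because each $\chi_k$ is recoverable and $F$ is unitary. For $\ell_k\in\mathcal D$, (8) gives

$$\mathsf E[u\chi_k\ell_k]=\lim\mathsf E\big[\chi_{k,N}\langle\nabla u_N,g_{\ell_k}\rangle\big]+\mathsf E[u\,\partial_k\chi_k].$$

The last term is zero because $\partial_k\chi_k$ is recoverable. The limiting Gram matrix of the $g_{\ell_k}$ is at most the identity by (8). The Cauchy–Schwarz inequality now proves (11).

### F. Rotations

Let $J$ be the generator of rotations, and let $J_M$ rotate only the first $M$ blocks. We first verify that

$$J_M\Psi\to J\Psi\ \text{ in }L^2,\qquad \mathsf E|J\nabla^\circ\Psi|^2<\infty.\tag{12}$$

The Hessian of $f(Y(\xi))$ is $DY^{\mathsf T}\nabla^2f\,DY$ plus two terms containing $D^2\Phi$ and $D^2X$. Each of those is a block-diagonal matrix of Hilbert–Schmidt norm $O(|\nabla f|)$, multiplied by bounded operators. Hence $f(Y)$ is bounded in $W^{2,2}$, and the components $\Psi_d\in\mathcal W_d$ satisfy $\sum_d d^2\|\Psi_d\|_2^2<\infty$.

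Expand $\Psi$ in Hermite monomials of the Gaussian coordinates, using complex monomials on rotating planes. Give a coordinate of rotation frequency $q$ the weight $\max(1,|q|)$, and give a monomial the sum of its weights. Frequencies in $\mathcal G_d$ are at most $d$. By (5), $\mathcal W_d$ therefore involves only weights at most $d$. It follows that the squared coefficients of $\Psi$, multiplied by the squared weights, are summable. Both $J$ and $J_M$ act diagonally with eigenvalues bounded by the weight. Together with the boundedness of $D\Phi$, this gives (12).

Rotations are linear in the coordinates $\omega$, and $\partial_{\beta_b}\Psi=0$. With sums restricted to the first $M$ blocks,

$$J_M\Psi=\sum_k(J\ell)_k\,\partial_k\Psi+\sum_b\langle JY_b,\partial_{Y_b}\Psi\rangle .$$

Compose this identity with a shift $T$. By (10), the right side becomes $\sum_k(J\ell)_k(\partial_k\Psi)\circ T$ plus a recoverable variable. The left side converges in $L^1$ to $(J\Psi)\circ T$. This limit is recoverable as well, since every rotate of $\Psi_\varphi$ is another $\Psi_{\varphi'}$ depending on the same blocks.

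Multiply by $u$, condition on $\mathcal O$, and let $M\to\infty$. Using (11), (12), and the antisymmetry of $J$, we obtain

$$\big\langle c(\omega),\,J\nabla^\circ\Psi(T\omega)\big\rangle=0\quad\text{a.s.}\tag{13}$$

By Fubini's theorem, (13) holds with the first $M$ blocks of $T\omega$ set to almost any value. We may thus integrate over those blocks. For a bounded function $\chi$ of finitely many blocks and all large $M$,

$$\big\langle c,\ \mathsf E[\chi J\nabla^\circ\Psi\,|\,\omega_{>M}]\big\rangle=0 .$$

The blocks are independent, so this reverse martingale converges to the deterministic vector $h_0=\mathsf E[\chi J\nabla^\circ\Psi]$. Identify $h_0$ with the Gaussian variable $\langle h_0,\ell\rangle$. Taking expectations in $\langle c,h_0\rangle=0$ gives $\mathsf E[uh_0]=0$.

Choose $H=\lim H_N$ close to $h_0$ in $L^2$, by smoothly truncating a finite chaos expansion. Then $\mathsf Eu^2=\mathsf E[u(H-h_0)]$, so $\|u\|_2\le\|H-h_0\|_2$. Since $H$ and $\delta$ are arbitrary, $h_0$ is recoverable.

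Let $V$ be the closed span of all these $h_0$, over all $\varphi$ and $\chi$. It is the smallest closed subspace that almost surely contains each $J\nabla^\circ\Psi_\varphi$, so it is invariant under rotations and translations. Let $p$ be the componentwise projection of $z_0$ on $V$, and put $e=z_0-p$. Both transform as $z_0$ does, so both are circular.

For each $b\ne0$, some translation has $|b(t)-1|\ge1$. Therefore $p$ has no component along $z_b$, and the components of $e$ lie in $\mathcal D$. They are orthogonal to $V$, and $J$ interchanges them up to sign. Every $\Psi_\varphi$ consequently has zero derivative along both, and $e$ is independent of $(p,(\Psi_\varphi)_\varphi)$.

Finally, $\mathsf E[\chi(p,e)\varphi(\nu)]=\mathsf E[\chi(p,e)\Psi_\varphi]$ for bounded continuous $\chi$, because $p$ and $e$ are limits of functions of $\xi$. We have proved the following.

**Proposition 1.** *In the model (4), the limit of $z_0$ equals $p+e$, where $p$ and $e$ are centered circular Gaussian variables, $p$ is recoverable, and $e$ is independent of $(p,\nu)$.*

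## IV. Gaussian Messages for Quantized Measurements

We return to (2) and interpolate with a linear channel. Independently and with probability $\tau$, a row produces $y_b$. Otherwise it is *linear* and produces $\sqrt\eta z_b+w_b$. The row types are known. Let $G_N(\tau,\eta)$ be the mutual information per entry, and let $\mu_N$ be the posterior of $z_0$ with row $0$ removed.

Multiplication of $x$ by a character is absorbed by the input phases, so all rows are equivalent. Hence

$$\partial_\eta G_N=(1-\tau)\,\mathsf E\,m(\mu_N,\eta),\qquad \partial_\tau G_N=\mathsf E\Big[I_{\rm out}(\mu_N)-\int_0^\eta m(\mu_N,s)\,ds\Big].\tag{14}$$

Here $I_{\rm out}(\mu)$ is the information that one output, with its phase, carries about $z\sim\mu$.

The functions $G_N$ are locally uniformly Lipschitz and concave in $\eta$. Pass to a subsequence on which they converge locally uniformly to $G$. Fix $0<\tau<1$ and $\eta>0$ at which $\partial_\eta G$ exists, and write $\partial_\eta G=(1-\tau)\bar m$. We will identify the limit of $\mu_N$. Below, error terms are understood in the limit $N\to\infty$, and $o(1)$ then vanishes as $\varepsilon\to0$.

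### A. A smooth approximation

For $U\in\mathbb R^d$ and fresh standard noise $n$, write $\mathcal I(U|Z)=I(U;U+n|Z)$. We use a continuity bound of the type in [23]:

$$|\mathcal I(U|Z)-\mathcal I(U'|Z)|\le2d\kappa\quad\text{if }\ \mathsf E|U-U'|^2\le d\kappa^2,\ \ \kappa\le\tfrac12.\tag{15}$$

To check it, write $U+n$ as the sum of $U'+\sqrt{1-\kappa}\,n'$ and $U-U'+\sqrt\kappa\,n''$. These two observations carry at most $\mathcal I(U'|Z)+d\kappa$ and $d\kappa/2$ nats. Then exchange $U$ and $U'$.

Represent the interpolating model by Gaussian inputs as follows. Take $e^{i\theta_j}=\gamma_j/|\gamma_j|$ and $e^{i\theta_b'}=\overline{\gamma'_b}/|\gamma'_b|$. Determine the row type by thresholding a real input $\zeta_b$. Generate $x_j^\circ$ from a real input $a_j'$, and generate $y_b$ by inverse-transform sampling from a real input $\beta_b'$. Set $a_j=(\gamma_j,a_j')$ and $\beta_b=(\gamma_b',\zeta_b,\beta_b')$.

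Let $Q_b$ be the indicator vector of $y_b$, with $Q_b=0$ on linear rows. Let $R_b=z_b$ on linear rows and $R_b=0$ otherwise. The data are equivalent to

$$Z=(S,Q,r),\qquad S=(\gamma,\gamma',\zeta),\qquad r=\sqrt\eta R+w .$$

Put $c_\varepsilon=(1+\varepsilon^2)^{-1/2}$, and choose $K$ so that $H(Q_b\,|\,c_\varepsilon KQ_b+n)\le\varepsilon$. Approximate $Q_b$ and $R_b$, as functions of $(z_b,\beta_b)$, by smooth compactly supported maps. Then approximate $x_j$ as a function of $a_j$. Averaging over rotations makes these maps commute with rotations. By the central limit theorem, the resulting variables can be made to satisfy

$$K^2\mathsf E|\tilde Q_b-Q_b|^2+\mathsf E|\tilde R_b-R_b|^2+\mathsf E|\tilde z_b-z_b|^2\le\varepsilon^4 .$$

For a large constant $K'$, define

$$Y_j=K'\gamma_j+n_j,\qquad Y_b=\big(K'\gamma'_b,\ K'\zeta_b,\ K\tilde Q_b,\ \sqrt{2\eta}\,\tilde R_b\big)+n_b .$$

Without row $0$, this is a model of the form (4). Proposition 1 gives $\tilde z_0=p+e$. Let $v_\varepsilon=\mathsf E|e|^2$. Write $Y^+$ and $W^+_\delta$ for the measurements and side information with row $0$ included, and put $Y^-=Y^++\varepsilon n^-$.

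### B. An upper bound on $v_\varepsilon$

Let $U(s)=c_\varepsilon(K\tilde Q,\sqrt{2s}\,\tilde R)$, and let $\tilde S$ be the noisy copy of $S$ contained in $Y^-/K'$. We claim that, uniformly for $s\le2\eta$,

$$\tfrac1N\mathcal I(U(s)|\tilde S)=G_N(\tau,s)+C_N+O(\varepsilon),\tag{16}$$

where $C_N$ does not depend on $s$.

The vector $U(s)$ is Lipschitz in $S$. For large $K'$, substituting $\tilde S$ for $S$ in it is negligible by (15). After that substitution, conditioning on $\tilde S$ and on $(S,\tilde S)$ give the same information. We may therefore condition on $S$ in (16). Next, (15) replaces $U(s)$ by $(c_\varepsilon KQ,\sqrt{2s}R)$. Finally, the choice of $K$ lets us replace the noisy observation of $Q$ by $Q$. This proves (16).

The left side of (16) is concave in $s$. Differentiability of $G$ at $\eta$ thus gives

$${\rm mmse}(\tilde R_0|Y^-)\le(1-\tau)\bar m+o(1).$$

To bound the same error from below, let $Z'$ consist of $(\gamma_0',\zeta_0)$ and $Y^-$ without row $0$. By concavity, the error is at least

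$$\varepsilon^{-1}\big[\mathcal I(U_0(\eta+\varepsilon)|Z')-\mathcal I(U_0(\eta)|Z')\big].$$

Replacing $(\tilde Q_0,\tilde R_0)$ by $(Q_0,\mathbf 1_{\rm linear}\tilde z_0)$ changes this quotient by $O(\varepsilon)$, by (15). The new quotient is at least $(1-\tau)\mathsf E\,m(\nu_N,\eta+\varepsilon)$.

In the limit, $\tilde z_0$ has conditional law $\nu$ given $\nu$. Revealing $p$ can only reduce the error, and $e$ is independent of $(p,\nu)$. Hence

$$\frac{v_\varepsilon}{1+\eta v_\varepsilon}\le\bar m+o(1).\tag{17}$$

### C. Removing the side information

Couple the two models by taking the noise on $\sqrt{2\eta}\tilde R$ to be $\sqrt{2(1-\varepsilon^2)}\,w+\varepsilon n'$, with all other noises fresh. Given $Z$, the informative part of $Y^+$ consists of standard Gaussian observations of

$$K(\tilde Q-Q)\qquad\text{and}\qquad\varepsilon^{-1}\sqrt{2\eta}\,\big(\tilde R-\sqrt{1-\varepsilon^2}R\big).$$

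Their total power is $O(\varepsilon^2N)$. With $Z^+=(Y^+,W^+_{\varepsilon^2})$, it follows that $I(x;Z^+|Z)=O(\varepsilon^2N)$.

Let $r'=\sqrt\varepsilon R+w'$ be one more observation. By concavity and the chain rule,

$$\varepsilon\,{\rm mmse}(R|Z,Z^+)\ge I(x;r'|Z,Z^+)\ge N\big[G_N(\tau,\eta+\varepsilon)-G_N(\tau,\eta)\big]-O(\varepsilon^2N).$$

Conditionally on row $0$ being linear, every estimator of $z_0$ from $(Z,Z^+)$ therefore has error at least $\bar m-o(1)$.

We know two such estimators. The first is $\hat z(\mu_N,r_0)$, whose error tends to $\bar m$. The second is

$$\frac{p_N+v_\varepsilon\sqrt\eta\,r_0}{1+\eta v_\varepsilon},$$

where $p_N$ recovers $p$ from $(Y,W_{\varepsilon^2})$. Its error is $v_\varepsilon/(1+\eta v_\varepsilon)+o(1)$. By (17), both are optimal up to $o(1)$. The orthogonality principle shows that they differ by $o(1)$ in $L^2$, and equality holds in (17).

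Take a joint limit in law as $N\to\infty$ and then $\varepsilon\to0$. We obtain $(\mu,p,z_0)$, independent of $w_0$, and $v\in[0,1]$ such that

$$p\sim\mathcal{CN}(0,1-v),\qquad \frac v{1+\eta v}=\bar m,\qquad \hat z(\mu,r_0)=\frac{p+v\sqrt\eta\,r_0}{1+\eta v}.$$

Given $(\mu,p,z_0)$, the variable $r_0$ has a positive density. By continuity, the last identity holds for every value of $r_0$. The posterior mean determines the logarithmic gradient of the density of $\sqrt\eta z+w$, and hence determines the law of $z$. Thus $\mu=\mathcal{CN}(p,v)$. This limit law does not depend on the ultrafilter, which gives the next proposition.

**Proposition 2.** *Suppose that $G_N\to G$ along a subsequence, and that $\partial_\eta G(\tau,\eta)$ exists, with $0<\tau<1$ and $\eta>0$. Along that subsequence, $\mu_N$ converges in law to $\mathcal{CN}(p,v)$, where $p\sim\mathcal{CN}(0,1-v)$ and $v\in[0,1]$ is determined by*

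$$\partial_\eta G=(1-\tau)\frac v{1+\eta v}.\tag{18}$$

## V. State Evolution and the Replica Formula

### A. The scalar maximization

If the output is independent of the input, both $I_N$ and (1) vanish. We exclude this case. For $z\sim\mathcal{CN}(0,1)$, let $E(s)={\rm mmse}(z\,|\,y,\sqrt s z+w)$. With $v=1/(1+s)$, the chain rule gives

$$\psi(v)-\log(1+\eta v)=I(z;y)+\int_0^sE-\log(1+s+\eta).\tag{19}$$

If $C$ is the real posterior covariance matrix, then $E'=-2\,\mathsf E\,{\rm tr}\,C^2\le-E^2$. Equality at some $s>0$ would make $C$ a deterministic multiple of the identity. The laws of $z$ given $y$ would then be Gaussian with a common covariance. A finite mixture of such laws is Gaussian only if they coincide, which we have excluded.

Therefore $\lambda(s)=1/E(s)-1-s$ is nonnegative and strictly increasing. It equals $\psi'/(1-v\psi')$, the first map in (3). The derivative of (19) in $s$ has the sign of $\eta-\lambda(s)$. It follows that

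$$\Gamma(\eta)=\max_{0\le v\le1}\big[\psi(v)-\log(1+\eta v)\big]$$

has a unique maximizer $v(\eta)$, which is continuous and satisfies $v(0)=1$. Hence $\Gamma$ is continuously differentiable, with $\Gamma'=-v(\eta)/(1+\eta v(\eta))$. Also, $\Gamma(\eta)=0$ once $\log(1+\eta)\ge\sigma^{-2}$.

### B. Mutual information

By (14), Proposition 2, and dominated convergence,

$$\partial_\tau G=\psi(v)-\log(1+\eta v)\quad\text{a.e.},\tag{20}$$

where $v$ is given by (18). Define

$$\mathcal M(\tau)=\min_{\eta\ge0}\big[G(\tau,\eta)+(1-\tau)\Gamma(\eta)\big].$$

The minimum is attained in a fixed compact interval, so $\mathcal M$ is Lipschitz. We show that it is constant.

Fix $0<\tau<1$ and a minimizer $\eta_*$. If $\eta_*>0$, concavity of $G$ and differentiability of $\Gamma$ force $\partial_\eta G(\tau,\eta_*)$ to exist and to equal $-(1-\tau)\Gamma'(\eta_*)$. If $\eta_*=0$, the same equality holds for the right derivative, because $\Gamma'(0)=-1$ and $\partial_\eta G\le1-\tau$.

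By concavity, $\partial_\eta G(\tau',\eta')$ tends to this value as $(\tau',\eta')\to(\tau,\eta_*)$ through points where it exists. The variance in (18) then tends to $v(\eta_*)$, and the right side of (20) tends to $\Gamma(\eta_*)$. Integrate (20) at almost every $\eta'$ and let $\eta'\to\eta_*$. This gives

$$G(\tau',\eta_*)-G(\tau,\eta_*)=(\tau'-\tau)\Gamma(\eta_*)+o(|\tau'-\tau|).$$

Thus $\mathcal M(\tau')\le\mathcal M(\tau)+o(|\tau'-\tau|)$ on both sides of $\tau$, and $\mathcal M'=0$ almost everywhere.

Since $F$ is unitary, $G(0,\eta)=\iota(\eta)$, so $\mathcal M(0)$ is the right side of (1). At the other end, $\mathcal M(1)$ is the subsequential limit of $I_N$. Every subsequence yields the same value.

**Proposition 3.** *Consider the phase-scrambled model (2), with any prior of unit second moment and any finite-alphabet channel that is continuous almost everywhere. Along every sequence of finite abelian groups with $N\to\infty$,*

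$$I_N\to\inf_{\eta\ge0}\sup_{0\le v\le1}\big[\iota(\eta)+\psi(v)-\log(1+\eta v)\big].$$

### C. Mean-square error

Now take the noisy quantizer with $0<\alpha<1$, and assume that $P_X$ is neither a point mass nor $\mathcal{CN}(0,1)$. Write $\psi=\alpha\psi_1$. By Section V-A, $\psi_1$ is strictly increasing.

Let $\eta_*$ minimize $\iota+\Gamma$, and put $v_*=v(\eta_*)$. As above, the first-order condition is

$$\mathsf{mmse}(\eta_*)=\frac{v_*}{1+\eta_*v_*},$$

so $v_*>0$. If $v_*<1$, then also $\eta_*=\lambda(1/v_*-1)$. If $v_*=1$, the strict bound $\mathsf{mmse}(\eta)<1/(1+\eta)$ for $\eta>0$ forces $\eta_*=0$. In that case $\lambda(0)=0$, since otherwise $\iota+\Gamma$ would decrease on $(0,\lambda(0))$. Every minimizer therefore gives a fixed point of (3).

The outputs are conditionally independent, so $I_N$ and $I$ are concave in $\alpha$. Holding $\eta_*$ fixed in (1) gives a differentiable function of $\alpha$ that touches $I$ from above, with slope $\psi_1(v_*)$. Hence the minimizer is unique wherever $I$ is differentiable, which excludes only countably many $\alpha$. Conversely, if the minimizer is unique, nearby minimizers converge to it, and $I'(\alpha)=\psi_1(v_*)$ exists. Fix such an $\alpha$.

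Let $\bar\mu_N$ be the posterior of $z_0$ in (2) with row $0$ removed. Turn some erased rows into linear rows, so that a row is linear with probability $\kappa$ and still quantized with probability $\alpha$. This is the model of Section IV with $\tau=1-\kappa$ and sampling rate $\alpha/\tau$. Along a subsequence, choose $\eta\le1$ at which Proposition 2 applies. The corresponding posterior converges to $\mathcal{CN}(p,v_\kappa)$.

The linear rows change the information per entry by at most $\kappa\log2$, and concavity in $\alpha$ is preserved. As $N\to\infty$ and then $\kappa\to0$, the $\alpha$-derivatives in both models thus tend to $\psi_1(v_*)$. In particular, $v_\kappa\to v_*$. The difference of the two derivatives is the conditional information between an unerased output $y_0$ and the linear rows, and it tends to zero.

Take a joint limit $(\bar\mu,\mu)$ of the two posteriors. Then $\mu=\mathcal{CN}(p,v_*)$ and $\bar\mu=\mathsf E[\mu|\bar\mu]$. By Pinsker's inequality, they predict the same law of $y_0$ for almost every phase $\theta'_0$. Under $\mu$, the probability of the top real quantizer level is strictly increasing in ${\rm Re}(e^{i\theta_0'}p)$. Hence $\bar\mu$ determines $p$, and $\bar\mu=\mu$.

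Finally, restore row $0$. By unitarity, row symmetry, and uniform integrability of $|z_0|^2$,

$${\rm MMSE}_N\to E(1/v_*-1)=\frac{v_*}{1+\eta_*v_*}=\mathsf{mmse}(\eta_*).$$

**Proposition 4.** *Consider (2) with the noisy quantizer, $0<\alpha<1$, and a prior that is neither a point mass nor $\mathcal{CN}(0,1)$. Every minimizer $\eta_*$ in (1) gives a fixed point of the SE (3). The minimizer is unique for all but countably many $\alpha$, and whenever it is unique,*

$${\rm MMSE}_N\to\mathsf{mmse}(\eta_*).$$

*In particular, if (3) has only one fixed point, its error is the asymptotic Bayes-optimal error.*

## VI. Examples

The Bernoulli–Gaussian prior used in [1] is circularly symmetric. Then $x$ has the law of $x^\circ$ and is independent of the input phases, which can be dropped. Propositions 3 and 4 therefore apply to a partial DFT matrix in which each row is multiplied by one random phase. They cover every quantizer resolution and every positive noise level, including parameters at which (3) has several fixed points.

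Next, take a finite constellation and noiseless one-bit quantization of each real component. With $h_2$ the binary entropy and $g,g'$ independent standard real Gaussian variables,

$$\psi(v)=2\alpha\,\mathsf E\,h_2\Big(\Pr\big[\sqrt v\,g'\le\sqrt{1-v}\,g\ \big|\ g\big]\Big).$$

By Proposition 3, the equivocation per symbol tends to zero if and only if $\iota(\eta)+\Gamma(\eta)\ge H(P_X)$ for every $\eta\ge0$.

Here $\psi(v)$ is of order $\sqrt v$ near zero. Thus $\Gamma(\eta)$ is at least of order $1/\eta$, whereas $H(P_X)-\iota(\eta)$ decays exponentially. Exact recovery, $\eta=\infty$, is consequently a local minimum of (1) for every $\alpha>0$, even when the measurements contain fewer bits than the signal. Local stationarity cannot locate the threshold in this example, but the global minimization in (1) does.

## VII. Conclusion

We proved the replica formula for an i.i.d. signal observed through one phase-scrambled Fourier transform and a finite-alphabet, almost everywhere continuous channel. For noisy quantizers, under the conditions of Proposition 4, the formula selects the fixed point of the GTurbo-SR state evolution that gives the Bayes-optimal error. Rotation symmetry is essential in Section III-F, and the case of a fixed in-phase/quadrature quantizer without output phases is not settled here.
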